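\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=400pt]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eps}{\varepsilon}

\title{A Brunn--Minkowski inequality for partial optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

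\begin{document}

\begin{abstract}
We prove that partial optimal transport with quadratic cost satisfies a sharp Brunn--Minkowski inequality. The largest volume that can be moved from one compact subset of $\R^d$ into another, with a given root mean square displacement, has a $d$-th root which is superadditive under Minkowski addition. The sets need not be convex. The reason is a property of the Wasserstein distance: although it is not convex along geodesics, any two pairs of measures are joined by two generalized geodesics along which it satisfies the convexity inequality in both arguments at once. We derive the corresponding Borell--Brascamp--Lieb inequalities and extend them to penalized marginals. By a different argument, we prove a Pr\'ekopa theorem for the entropic regularization of partial transport. As an application, the registration of two convex shapes by partial transport is a convex problem in the translation and the scale. For every other exponent $p\in(1,\infty)$, convexity in the translation fails already for a log-concave density and two Dirac masses.
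\end{abstract}

\maketitle

\section{Introduction}

Partial optimal transport compares two measures by moving only a prescribed amount of mass from one to the other. Which part of each measure moves, its \textit{active part}, is decided by the optimization. For the quadratic cost and a fixed pair of measures, the theory goes back to Caffarelli and McCann~\cite{CM} and Figalli~\cite{Figalli}. In applications the pair is rarely fixed: one measure is translated, rescaled or deformed, and the cost is minimized over these motions. This paper is about the way the cost depends on them.

\subsection{Registration by partial transport}
Registration methods based on transport alternate between computing a plan and updating a transformation. This idea appears in the work of Cohen and Guibas~\cite{CG}. Bonneel and Coeurjolly~\cite{BC} and Bai et al.~\cite{Bai} made it practical for large point clouds by slicing. Cances and Leclerc~\cite{CL}, whose paper is the starting point of this one, allow one of the two shapes to be continuous, and solve the resulting problems by thickening the density. All these schemes are local. Their objective is a minimum over transport plans of functions of the transformation, and such a minimum has in general no convexity.

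There is a classical matching criterion with a global theory, namely the volume of overlap. If $K$ and $L$ are convex bodies of $\R^d$, the Brunn--Minkowski inequality~\cite{Gardner} shows that $b\mapsto|K\cap(L+b)|^{1/d}$ is concave on its support. Algorithms for maximal overlap rely on this~\cite{deBerg}. The overlap is exactly the mass that partial transport moves at zero cost. We show that the Brunn--Minkowski theory extends to every positive cost.

\subsection{Convexity in the Wasserstein space}
McCann's proof of the Brunn--Minkowski inequality~\cite{McCann} interpolates two measures along a Wasserstein geodesic and bounds the density of the interpolant. Here we have to interpolate two \textit{pairs} of active parts, bound both densities, and also keep the two interpolants close to each other. Geodesics fail the last requirement. For $d\geq2$, the squared Wasserstein distance is not even semiconvex along them~\cite[Example~9.1.5]{AGS}.

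When one argument of the distance is fixed, the remedy is the notion of \textit{generalized geodesic} of Ambrosio, Gigli and Savar\'e~\cite[Section~9.2]{AGS}. It uses the fixed measure as a common base for two Brenier maps. Sums of such maps had been used in convex geometry by Barthe~\cite{Barthe} and by Alesker, Dar and Milman~\cite{ADM}. More recently, proximal maps of functionals that are convex along generalized geodesics were shown to be nonexpansive~\cite{Prox}; see~\cite{CC,AM,DFN} for earlier work on that question. In partial transport both arguments move, and neither can serve as a common base. To our knowledge, no interpolation with the three required properties was known.

\subsection{Precise setting}
We identify an absolutely continuous measure with its density. For two measures $\rho,\mu$ on $\R^d$ and a mass $m>0$, let
\begin{equation}\label{eq:Tm}
\T_m(\rho,\mu)=\inf\left\{W_2(\sigma,\nu):\ \sigma,\nu\in\Pc_2(\R^d),\ m\sigma\leq\rho,\ m\nu\leq\mu\right\},
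\end{equation}
with $\inf\emptyset=+\infty$. This is the least root mean square displacement needed to move a mass $m$ from $\rho$ into $\mu$. The usual partial transport cost is $m\T_m^2$. For compact sets $K,L\subset\R^d$ and $\delta\geq0$, define the \textit{transportable volume}
\[
\V_\delta(K,L)=\sup\{m>0:\ \T_m(\mathbf 1_K,\mathbf 1_L)\leq\delta\},
\]
with $\sup\emptyset=0$. Thus $\V_0(K,L)=|K\cap L|$ and $\V_\delta(K,K)=|K|$. Our main result reads as follows.

\begin{theorem}\label{thm:BM}
Let $K_0,K_1,L_0,L_1\subset\R^d$ be compact and let $\delta_0,\delta_1\geq0$. If $\V_{\delta_0}(K_0,L_0)$ and $\V_{\delta_1}(K_1,L_1)$ are positive, then
\begin{equation}\label{eq:BM}
\V_{\delta_0+\delta_1}(K_0+K_1,L_0+L_1)^{\frac1d}
\geq\V_{\delta_0}(K_0,L_0)^{\frac1d}+\V_{\delta_1}(K_1,L_1)^{\frac1d}.
\end{equation}
Equality holds when $K_0,L_0$ are convex and $(K_1,L_1,\delta_1)$ is a positive multiple of $(K_0,L_0,\delta_0)$.
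\end{theorem}

The case $L_i=K_i$ is the Brunn--Minkowski inequality. Theorem~\ref{thm:BBL} below gives the functional form, for arbitrary densities and the whole range of Borell--Brascamp--Lieb exponents. Both follow from a statement about four arbitrary measures.

\begin{theorem}\label{thm:joint}
Let $\sigma_0,\sigma_1,\nu_0,\nu_1\in\Pc_2(\R^d)$. There exist a generalized geodesic $(\sigma_t)$ from $\sigma_0$ to $\sigma_1$ with base $\nu_1$, and a generalized geodesic $(\nu_t)$ from $\nu_0$ to $\nu_1$ with base $\sigma_0$, such that for all $t\in[0,1]$
\begin{equation}\label{eq:joint}
W_2(\sigma_t,\nu_t)\leq(1-t)W_2(\sigma_0,\nu_0)+tW_2(\sigma_1,\nu_1).
\end{equation}
\end{theorem}

The proof is very short. Its one idea is to link the two pairs \textit{diagonally}, by coupling the source of the first pair with the target of the second.

Partial transport is often computed with an entropic term~\cite{BCCNP}. Write $\gamma^1,\gamma^2$ for the marginals of a probability measure $\gamma$ on $\R^d\times\R^d$. Write $H(\gamma|\pi)=\int\log\frac{d\gamma}{d\pi}\,d\gamma$, which is $+\infty$ unless $\gamma\ll\pi$. For $\eta>0$, set
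\[
\mathcal S_m^\eta(\rho,\mu)=\inf\left\{\int|x-y|^2d\gamma+\eta H(\gamma|\rho\otimes\mu):\ m\gamma^1\leq\rho,\ m\gamma^2\leq\mu\right\},
\]
the infimum being over probability measures. The diagonal coupling does not control the entropy of the plan. Nevertheless, the analogue of Pr\'ekopa's theorem~\cite{Prekopa} holds.

\begin{theorem}\label{thm:entropic}
Let $\rho,\mu:\R\times\R^d\to[0,\infty)$ be log-concave, upper semicontinuous and compactly supported. Write $\rho_\theta=\rho(\theta,\cdot)$ and $\mu_\theta=\mu(\theta,\cdot)$. Then, for all $m,\eta>0$, the function $\theta\mapsto\mathcal S_m^\eta(\rho_\theta,\mu_\theta)\in\R\cup\{+\infty\}$ is convex.
\end{theorem}

To prove it, we show that each active part is a $1$-Lipschitz function of the other one, with the parameter treated as an extra space coordinate. When the two Lipschitz estimates are added, the Wasserstein distances cancel and convexity in the parameter remains.

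\subsection{Outline}
Section~\ref{sec:joint} recalls generalized geodesics and proves Theorem~\ref{thm:joint}. Section~\ref{sec:BM} contains the functional inequality and Theorem~\ref{thm:BM}. Section~\ref{sec:reg} deals with regularized problems: first marginal penalties, which include the thickening of~\cite{CL}, and then Theorem~\ref{thm:entropic}. Section~\ref{sec:registration} applies the results to registration and gives counterexamples for other costs. The proof of a classical density estimate is recalled in Appendix~\ref{sec:appendix}.

\section{Generalized geodesics and joint convexity}\label{sec:joint}

We denote by $\Pc_2(\R^d)$ the probability measures with finite second moment, and by $\|X\|=(\E|X|^2)^{1/2}$ the norm of a random vector. The Wasserstein distance $W_2(\sigma,\nu)$ is the minimum of $\|X-Y\|$ over all pairs with $X\sim\sigma$ and $Y\sim\nu$. A minimizing pair is said to be \textit{optimally coupled}. Given $X_0$ and $X_1$, we always write $X_t=(1-t)X_0+tX_1$.

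\subsection{Generalized geodesics}

\begin{definition}[{\cite[Definition~9.2.2]{AGS}}]
If $X_0$ and $X_1$ are both optimally coupled with the same $Z\sim\omega$, the curve formed by the laws of the $X_t$, $t\in[0,1]$, is a \textnormal{generalized geodesic with base $\omega$}.
\end{definition}

For $a_0,a_1>0$ and $t\in(0,1)$, consider the means
\[
M_q^t(a_0,a_1)=\big((1-t)a_0^q+ta_1^q\big)^{1/q}.
\]
They are nondecreasing in $q$. For $q=-\infty$, $0$ and $+\infty$, they are defined by continuity as the minimum, $a_0^{1-t}a_1^t$ and the maximum. The next lemma is McCann's density estimate~\cite{McCann}, in the form used in~\cite[Section~9.3]{AGS}.

\begin{lemma}\label{lem:density}
Let $Z,X_0,X_1$ have absolutely continuous laws in $\Pc_2(\R^d)$, with $X_0$ and $X_1$ optimally coupled with $Z$. For $t\in(0,1)$, the law $\sigma_t$ of $X_t$ is absolutely continuous, and almost surely
\[
\sigma_t(X_t)\leq M^t_{-1/d}\big(\sigma_0(X_0),\sigma_1(X_1)\big)\leq\sigma_0(X_0)^{1-t}\sigma_1(X_1)^t.
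\]
\end{lemma}

\subsection{The diagonal coupling}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Choose optimal plans between $\nu_0$ and $\sigma_0$, between $\sigma_0$ and $\nu_1$, and between $\nu_1$ and $\sigma_1$. Two applications of the gluing lemma~\cite[Lemma~5.3.2]{AGS} give random vectors $X_i\sim\sigma_i$ and $Y_i\sim\nu_i$ such that neighbors in the chain
\[
Y_0\ \longleftrightarrow\ X_0\ \longleftrightarrow\ Y_1\ \longleftrightarrow\ X_1
\]
are optimally coupled. Let $\sigma_t$ and $\nu_t$ be the laws of $X_t$ and $Y_t$. Both $X_0$ and $X_1$ are neighbors of $Y_1$, so $(\sigma_t)$ is a generalized geodesic with base $\nu_1$. Both $Y_0$ and $Y_1$ are neighbors of $X_0$, so $(\nu_t)$ is a generalized geodesic with base $\sigma_0$. Finally,
\[
W_2(\sigma_t,\nu_t)\leq\|X_t-Y_t\|\leq(1-t)\|X_0-Y_0\|+t\|X_1-Y_1\|.
\]
This is~\eqref{eq:joint}, because $X_i$ and $Y_i$ are neighbors for $i=0,1$.
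\end{proof}

\begin{example}
The more obvious chain $Y_0\leftrightarrow X_0\leftrightarrow X_1\leftrightarrow Y_1$, which is the one used in~\cite[Theorem~3.1]{AM}, also gives~\eqref{eq:joint}. However, it loses the density estimate. Let $\nu_0=\nu_1$ be the standard Gaussian, and let $\sigma_0,\sigma_1$ be centered Gaussians whose covariances $\Sigma_0,\Sigma_1$ do not commute. Along this chain $X_1=AX_0$ with $A$ symmetric, so that $Y_1=OY_0$ with $O=\Sigma_1^{-1/2}A\Sigma_0^{1/2}$. The matrix $O$ is orthogonal, and $O\neq I$ because $\Sigma_1^{1/2}\Sigma_0^{-1/2}$ is not symmetric. Hence $|\det((1-t)I+tO)|<1$ for $t\in(0,1)$, and $Y_t$ violates the density bound shared by $Y_0$ and $Y_1$.
\end{example}

\section{The Brunn--Minkowski inequality and its functional form}\label{sec:BM}

\subsection{The functional inequality}
Fix $t\in(0,1)$ and $q\in[-1/d,+\infty]$.

\begin{definition}
Three Borel functions $\rho_0,\rho_1,\rho_t:\R^d\to[0,\infty)$ form a \textnormal{$q$-triple} if
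\[
\rho_t\big((1-t)x_0+tx_1\big)\geq M_q^t\big(\rho_0(x_0),\rho_1(x_1)\big)
\]
whenever $\rho_0(x_0)>0$ and $\rho_1(x_1)>0$.
\end{definition}

No concavity of $\rho_0$ or $\rho_1$ is involved. Put $q'=q/(1+qd)$, with $q'=-\infty$ if $q=-1/d$ and $q'=1/d$ if $q=+\infty$.

\begin{theorem}\label{thm:BBL}
Let $(\rho_0,\rho_1,\rho_t)$ and $(\mu_0,\mu_1,\mu_t)$ be $q$-triples. Let $m_0,m_1>0$ and $m=M^t_{q'}(m_0,m_1)$. Then
\begin{equation}\label{eq:BBL}
\T_m(\rho_t,\mu_t)\leq(1-t)\,\T_{m_0}(\rho_0,\mu_0)+t\,\T_{m_1}(\rho_1,\mu_1).
\end{equation}
\end{theorem}

When the two triples coincide, \eqref{eq:BBL} says that $\int\rho_t\geq M^t_{q'}(m_0,m_1)$ whenever $m_i<\int\rho_i$ for $i=0,1$. This is the inequality of Borell~\cite{Borell} and Brascamp and Lieb~\cite{BL}. In particular, the exponent $q'$ cannot be improved.

\begin{proof}
H\"older's inequality for means~\cite[Section~10]{Gardner} states that
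\[
M^t_\alpha(a_0,a_1)M^t_\beta(b_0,b_1)\geq M^t_{\alpha\beta/(\alpha+\beta)}(a_0b_0,a_1b_1)
\qquad\text{if }\alpha+\beta>0.
\]
For $q\notin\{-1/d,0,+\infty\}$, take $\alpha=q$ and $\beta=-q'$. Then $\alpha+\beta=q^2d/(1+qd)>0$ and $\alpha\beta/(\alpha+\beta)=-1/d$. With $b_i=1/m_i$, we obtain
\begin{equation}\label{eq:means}
m\,M^t_{-1/d}\Big(\frac{a_0}{m_0},\frac{a_1}{m_1}\Big)\leq M_q^t(a_0,a_1).
\end{equation}
By continuity, \eqref{eq:means} also holds for the three remaining values of $q$.

We may assume that the right-hand side of~\eqref{eq:BBL} is finite. Let $\sigma_i,\nu_i\in\Pc_2(\R^d)$ satisfy $m_i\sigma_i\leq\rho_i$ and $m_i\nu_i\leq\mu_i$. These four measures are absolutely continuous. Let $X_i,Y_i$ be as in the proof of Theorem~\ref{thm:joint}. Almost surely $0<m_i\sigma_i(X_i)\leq\rho_i(X_i)$. Lemma~\ref{lem:density} with $Z=Y_1$, followed by~\eqref{eq:means}, gives
\[
m\,\sigma_t(X_t)\leq m\,M^t_{-1/d}\Big(\frac{\rho_0(X_0)}{m_0},\frac{\rho_1(X_1)}{m_1}\Big)
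\leq M^t_q\big(\rho_0(X_0),\rho_1(X_1)\big)\leq\rho_t(X_t).
\]
So $m\sigma_t\leq\rho_t$ holds $\sigma_t$-almost everywhere, and therefore Lebesgue-almost everywhere. The same argument with $Z=X_0$ gives $m\nu_t\leq\mu_t$. Thus $\T_m(\rho_t,\mu_t)\leq W_2(\sigma_t,\nu_t)$. We conclude by applying~\eqref{eq:joint} and minimizing over the $\sigma_i$ and $\nu_i$.
\end{proof}

\subsection{The case of sets}

\begin{proof}[Proof of Theorem~\ref{thm:BM}]
A change of scale shows that, for $\lambda>0$,
\begin{equation}\label{eq:scaling}
\V_{\lambda\delta}(\lambda K,\lambda L)=\lambda^d\,\V_\delta(K,L).
\end{equation}
Let $m_i>0$ satisfy $\T_{m_i}(\mathbf 1_{K_i},\mathbf 1_{L_i})\leq\delta_i$. For $t=1/2$, the indicator functions of $K_0$, $K_1$ and $(K_0+K_1)/2$ form a $q$-triple with $q=+\infty$, and likewise for the $L_i$. Theorem~\ref{thm:BBL} yields
\[
\V_{\frac{\delta_0+\delta_1}2}\Big(\frac{K_0+K_1}2,\frac{L_0+L_1}2\Big)\geq\Big(\frac{m_0^{1/d}+m_1^{1/d}}2\Big)^d.
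\]
Now use~\eqref{eq:scaling} with $\lambda=2$ and take the supremum over $m_0$ and $m_1$. The equality statement follows from~\eqref{eq:scaling}, since $K+\lambda K=(1+\lambda)K$ for convex $K$.
\end{proof}

\begin{remark}
In the Lagrangian form of the problem~\cite{CM}, each unit of transported mass earns a reward $\ell^2$, where $\ell>0$. The best profit is
\[
\Pi_\ell(K,L)=\sup_{m>0}m\big(\ell^2-\T_m(\mathbf 1_K,\mathbf 1_L)^2\big).
\]
It behaves like a volume in dimension $d+2$: the function $\Pi^{1/(d+2)}$ is superadditive in $(K,L,\ell)$ on the set where it is positive. To see this, take masses $r_i^d$ with costs $\delta_i<\ell_i$, and put $w_i=(\ell_i^2-\delta_i^2)^{1/2}$. By the previous proof, a mass $(r_0+r_1)^d$ can be moved between the Minkowski sums at cost at most $\delta_0+\delta_1$. The triangle inequality in $\R^2$ gives $(\ell_0+\ell_1)^2-(\delta_0+\delta_1)^2\geq(w_0+w_1)^2$. Finally, $(r,w)\mapsto(r^dw^2)^{1/(d+2)}$ is superadditive by H\"older's inequality.
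\end{remark}

\section{Regularized partial transport}\label{sec:reg}

\subsection{Penalized marginals and thickening}
Let $k,l:\R\to\R\cup\{+\infty\}$ be convex and nondecreasing. For integrable densities $\rho$ and $\mu$, define
\[
\mathcal U(\rho,\mu)=\inf\left\{W_2^2(\sigma,\nu)+\int k\Big(\log\frac\sigma\rho\Big)d\sigma+\int l\Big(\log\frac\nu\mu\Big)d\nu\right\},
\]
where $\sigma\ll\rho$ and $\nu\ll\mu$ range over $\Pc_2(\R^d)$. The integrals are well defined in $\R\cup\{+\infty\}$, since $\int(\log\frac\rho\sigma)_+d\sigma\leq\int\rho$.

The constraint $m\sigma\leq\rho$ corresponds to $k=0$ on $(-\infty,-\log m]$ and $k=+\infty$ elsewhere. Cances and Leclerc~\cite[Section~3]{CL} show that thickening $\rho$ by a width $2\eps$ adds the term $\frac{\eps^2}3\int(m\sigma/\rho)^3d\rho$ to the cost $mW_2^2$. After division by $m$, this amounts to taking $k(z)=\frac13\eps^2m^2e^{2z}$ on the same half-line. Linear functions $k$ give relative entropies.

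\begin{proposition}
If $(\rho_0,\rho_1,\rho_t)$ and $(\mu_0,\mu_1,\mu_t)$ are $0$-triples of integrable functions, then
\[
\mathcal U(\rho_t,\mu_t)\leq(1-t)\,\mathcal U(\rho_0,\mu_0)+t\,\mathcal U(\rho_1,\mu_1).
\]
\end{proposition}

\begin{proof}
Couple two competitors $(\sigma_i,\nu_i)$ as in the proof of Theorem~\ref{thm:joint}. Then $\rho_t(X_t)>0$ almost surely, so $\sigma_t\ll\rho_t$, and Lemma~\ref{lem:density} gives
\[
\log\frac{\sigma_t}{\rho_t}(X_t)\leq(1-t)\log\frac{\sigma_0}{\rho_0}(X_0)+t\log\frac{\sigma_1}{\rho_1}(X_1).
\]
Apply $k$ and take expectations. Treat $\nu_t$ in the same way, and use~\eqref{eq:joint} with the convexity of the square.
\end{proof}

\subsection{The entropic problem: notations}
The rest of this section proves Theorem~\ref{thm:entropic}. Dividing $\rho$ and $\mu$ by $m$ changes the entropy by a constant, so we take $m=1$. Let $\Omega\subset\R^d$ be a closed ball containing the supports of all the $\rho_\theta$ and $\mu_\theta$. On $\R\times\Pc(\Omega)$, define
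\[
F(\theta,\sigma)=
\begin{cases}
-\eta\int\log\rho_\theta\,d\sigma&\text{if }\sigma\leq\rho_\theta,\\
+\infty&\text{otherwise,}
\end{cases}
\]
and define $G$ from $\mu$ in the same way. We may assume that neither function is identically $+\infty$. Since $\rho$ is bounded, upper semicontinuous and compactly supported, the set $\{(\theta,\sigma):\sigma\leq\rho_\theta\}$ is compact, by Fatou's lemma. On this set $F$ is bounded and lower semicontinuous, and $H(\sigma|\Leb)$ is finite. The same holds for $G$. We give each marginal its own parameter and set
\begin{equation}\label{eq:E}
\Ec(\theta,\theta')=\min_{\gamma\in\Pc(\Omega^2)}\int|x-y|^2d\gamma+\eta H(\gamma|\Leb)+F(\theta,\gamma^1)+G(\theta',\gamma^2).
\end{equation}
This function is lower semicontinuous and bounded below, with nonempty compact domain. Moreover $\mathcal S_1^\eta(\rho_\theta,\mu_\theta)=\Ec(\theta,\theta)$. We will prove that $\Ec$ is convex on $\R^2$.

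We first freeze the second marginal. Given data $(z,\nu)\in\R\times\Pc(\Omega)$ and a test function $h\in\Cc_c^\infty(\R\times\R^d)$, consider
\[
J_h(\theta,\gamma)=|\theta-z|^2+\int\big(|x-y|^2+h(\theta,x)\big)d\gamma+\eta H(\gamma|\Leb\otimes\nu)+F(\theta,\gamma^1),
\]
for $\theta\in\R$ and $\gamma\in\Pc(\Omega^2)$ with $\gamma^2=\nu$. The infimum is finite, as one sees with a product plan, and it is attained by compactness. We write $C_h=\sup\|D^2h\|$, with the operator norm.

\subsection{The problem with one fixed marginal}

\begin{lemma}\label{lem:response}
Fix $(z,\nu)$ and $h$ with $C_h<2$. Let $(\theta_0,\gamma_0)$ minimize $J_0$ and let $(\theta_1,\gamma_1)$ minimize $J_h$. There are random vectors with $(X_i,Y)\sim\gamma_i$ such that $\hat X_i=(\theta_i,X_i)$ satisfy
\begin{equation}\label{eq:response}
\|\hat X_1-\hat X_0\|\leq\frac{\|\nabla h(\hat X_0)\|}{2-C_h}.
\end{equation}
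In particular, $J_0$ has a unique minimizer.
\end{lemma}

\begin{proof}
Let $\sigma_i=\gamma_i^1$. For any plan $\gamma$ between $\sigma_i$ and $\nu$, we have
\[
H(\gamma|\Leb\otimes\nu)=H(\gamma|\sigma_i\otimes\nu)+H(\sigma_i|\Leb).
\]
So $\gamma_i$ is the entropic optimal plan between $\sigma_i$ and $\nu$. For a bounded cost $c$, the density of this plan with respect to $\sigma_i\otimes\nu$ has the form $e^{\varphi(x)+\psi(y)-c(x,y)/\eta}$ with $\varphi,\psi$ bounded, see for instance~\cite{DG}. Put $\kappa=2/\eta$. For $\nu$-almost every $y$, the conditional law of $\gamma_i$ given $y$ therefore has density
\[
p_i^y(x)=\sigma_i(x)\,e^{\kappa x\cdot y-u_i(x)-v_i(y)},
\qquad
u_i(x)=\log\int e^{\kappa x\cdot y-v_i(y)}d\nu(y),
\]
for some bounded function $v_i$. The formula for $u_i$ expresses that $\gamma_i^1=\sigma_i$.

Draw $Y\sim\nu$. Given $Y=y$, let $(X_0,X_1)$ be an optimal coupling of $p_0^y$ and $p_1^y$, chosen measurably in $y$~\cite[Corollary~5.22]{Villani}. Let $\gamma_t$ be the law of $(X_t,Y)$, let $p_t^y$ be its conditional law, and let $\theta_t=(1-t)\theta_0+t\theta_1$. Lemma~\ref{lem:density}, applied given $Y=y$ with $Z=X_0$, shows that almost surely
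\begin{equation}\label{eq:conditional}
p_t^y(X_t)\leq p_0^y(X_0)^{1-t}\,p_1^y(X_1)^t.
\end{equation}

We claim that $\gamma_t^1\leq\rho_{\theta_t}$. Put $v_t=(1-t)v_0+tv_1$, and define $u_t$ from $v_t$ by the formula above. H\"older's inequality gives
\[
u_t\big((1-t)x_0+tx_1\big)\leq(1-t)u_0(x_0)+tu_1(x_1).
\]
Combine this with~\eqref{eq:conditional}, the bounds $\sigma_i\leq\rho_{\theta_i}$ and the log-concavity of $\rho$. We find
\[
p_t^y(x)\leq\rho_{\theta_t}(x)\,e^{\kappa x\cdot y-u_t(x)-v_t(y)}
\]
for $p_t^y$-almost every $x$, hence for Lebesgue-almost every $x$. The exponential has integral $1$ with respect to $\nu$, which proves the claim.

It follows that $F(\theta_t,\gamma_t^1)=-\eta\,\E\log\rho(\hat X_t)$, which is convex in $t$. By~\eqref{eq:conditional}, the term $H(\gamma_t|\Leb\otimes\nu)=\E\log p_t^Y(X_t)$ lies below its chord on $[0,1]$. With $\Delta=\|\hat X_1-\hat X_0\|$, we deduce that for $g\in\{0,h\}$
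\[
J_g(\theta_t,\gamma_t)\leq(1-t)J_g(\theta_0,\gamma_0)+tJ_g(\theta_1,\gamma_1)-t(1-t)\Big(1-\frac{C_g}2\Big)\Delta^2.
\]
Use minimality, and let $t\to0$ for $g=0$ and $t\to1$ for $g=h$. This gives
\[
J_0(\theta_1,\gamma_1)-J_0(\theta_0,\gamma_0)\geq\Delta^2,
\qquad
J_h(\theta_0,\gamma_0)-J_h(\theta_1,\gamma_1)\geq\Big(1-\frac{C_h}2\Big)\Delta^2.
\]
Adding these inequalities and applying Taylor's formula, we get
\[
\Big(2-\frac{C_h}2\Big)\Delta^2\leq\E h(\hat X_0)-\E h(\hat X_1)\leq\|\nabla h(\hat X_0)\|\,\Delta+\frac{C_h}2\Delta^2,
\]
which is~\eqref{eq:response}. Uniqueness is the case $h=0$.
\end{proof}

If $(\theta,\gamma)$ is the minimizer of $J_0$ for the data $(z,\nu)$, we set
\[
P(z,\nu)=\delta_\theta\otimes\gamma^1\in\Pc(\R\times\Omega).
\]
The next proposition is an entropic and parametric counterpart of the nonexpansiveness theorem of~\cite{Prox}. Our approach was suggested by the linear stability estimates for Brenier potentials in~\cite{OpenAI,Ruan}. The proof uses none of these results.

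\begin{proposition}\label{prop:nonexpansive}
For all $(z_0,\nu_0)$ and $(z_1,\nu_1)$ in $\R\times\Pc(\Omega)$,
\[
W_2^2\big(P(z_0,\nu_0),P(z_1,\nu_1)\big)\leq|z_0-z_1|^2+W_2^2(\nu_0,\nu_1).
\]
\end{proposition}

\begin{proof}
Let $Y_i\sim\nu_i$ be optimally coupled. Put $\hat Y_i=(z_i,Y_i)$ and $\xi=\hat Y_1-\hat Y_0$, so that the right-hand side is $\|\xi\|^2$. For $\tau\in[0,1]$, write $\hat Y_\tau=(z_\tau,Y_\tau)$ and let $\nu_\tau$ be the law of $Y_\tau$. Let $P_\tau=P(z_\tau,\nu_\tau)$, and let $\Phi_h(\tau)$ be the minimum of $J_h$ for the data $(z_\tau,\nu_\tau)$. We differentiate $\Phi_h(\tau)$ first in $\tau$ and then in $h$.

\smallskip
\textit{Derivative in $\tau$.}
Let $(\theta,\gamma)$ be a minimizer for $\Phi_h(\tau)$, with conditional laws $p^y$, and put $b_h(y)=(\theta,\int x\,p^y(x)\,dx)$. Given $(Y_0,Y_1)$, draw $X$ with law $p^{Y_\tau}$. For any $\tau'\in[0,1]$, the number $\theta$ and the law of $(X,Y_{\tau'})$ form a competitor for $\Phi_h(\tau')$, whose first marginal is still $\gamma^1$. The conditional laws of $X$ given $Y_{\tau'}$ are mixtures of the $p^y$. By Jensen's inequality, the entropy term does not increase. Hence
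\[
\Phi_h(\tau')\leq\Phi_h(\tau)+2(\tau'-\tau)\,\E\big[(\hat Y_\tau-b_h(Y_\tau))\cdot\xi\big]+(\tau'-\tau)^2\|\xi\|^2.
\]
The coefficients are bounded uniformly in $\tau$, so $\Phi_h$ is Lipschitz. At interior points of differentiability, its derivative must equal the coefficient of $\tau'-\tau$. Since conditional expectation contracts the $L^2$ norm, Lemma~\ref{lem:response} shows that if $C_h<2$, then for almost every $\tau$
\begin{equation}\label{eq:mixed}
|(\Phi_h-\Phi_0)'(\tau)|\leq2\|\xi\|\,\|b_h-b_0\|_{L^2(\nu_\tau)}\leq\frac{2\|\xi\|}{2-C_h}\|\nabla h\|_{L^2(P_\tau)}.
\end{equation}

\smallskip
\textit{Derivative in $h$.}
Fix $\tau$ and any test function $h$. Apply Lemma~\ref{lem:response} to $ah$, with $a>0$ small. Using each minimizer as a competitor for the other problem, we obtain
\[
a\,\E h(\hat X_1)\leq\Phi_{ah}(\tau)-\Phi_0(\tau)\leq a\,\E h(\hat X_0).
\]
Since $\|\hat X_1-\hat X_0\|=O(a)$, the quotient $(\Phi_{ah}(\tau)-\Phi_0(\tau))/a$ tends to $\int h\,dP_\tau$ as $a\to0$. By~\eqref{eq:mixed}, these quotients are uniformly Lipschitz in $\tau$. All the $P_\tau$ are supported in one compact set, so $\tau\mapsto P_\tau$ is weakly continuous. Integrating~\eqref{eq:mixed} for $ah$, dividing by $a$ and letting $a\to0$ now gives, for $\tau<\tau'$,
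\begin{equation}\label{eq:speed}
\Big|\int h\,dP_{\tau'}-\int h\,dP_\tau\Big|\leq\|\xi\|\int_\tau^{\tau'}\|\nabla h\|_{L^2(P_r)}\,dr.
\end{equation}

\smallskip
\textit{Conclusion.}
Let $\varphi\in\Cc_c^\infty((0,1)\times\R^{1+d})$. By~\eqref{eq:speed}, the function $\tau\mapsto\int\varphi(\tau,\cdot)\,dP_\tau$ is Lipschitz, and its derivative differs from $\int\partial_\tau\varphi\,dP_\tau$ by at most $\|\xi\|\,\|\nabla\varphi(\tau,\cdot)\|_{L^2(P_\tau)}$. This derivative has integral zero, so
\[
\Big|\int_0^1\!\!\int\partial_\tau\varphi\,dP_\tau\,d\tau\Big|\leq\|\xi\|\Big(\int_0^1\!\!\int|\nabla\varphi|^2dP_\tau\,d\tau\Big)^{\frac12}.
\]
The Riesz representation theorem provides a vector field $w$ such that
\[
\partial_\tau P_\tau+\mathrm{div}(w_\tau P_\tau)=0,
\qquad
\int_0^1\|w_\tau\|^2_{L^2(P_\tau)}d\tau\leq\|\xi\|^2.
\]
A weakly continuous solution of the continuity equation satisfies $W_2(P_0,P_1)\leq\int_0^1\|w_\tau\|_{L^2(P_\tau)}d\tau$, see~\cite[Theorem~8.3.1]{AGS}. Therefore $W_2(P_0,P_1)\leq\|\xi\|$.
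\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:entropic}]
For $\zeta=(z,z')\in\R^2$ and $n\geq1$, consider the Moreau envelope
\[
\Ec_n(\zeta)=\min_{\Theta\in\R^2}\ \Ec(\Theta)+n|\Theta-\zeta|^2.
\]
Since $\Ec$ is lower semicontinuous and bounded below, $\Ec=\sup_n\Ec_n$. It thus suffices to show that each $\Ec_n$ is convex. Rescaling the parameter by $\sqrt n$ preserves the assumptions on $\rho$ and $\mu$, so we may take $n=1$.

For $i=0,1$, let $\Theta_i=(\theta_i,\theta_i')$ be a minimizer at $\zeta_i=(z_i,z_i')$. Let $\gamma_i$ be a corresponding minimizer in~\eqref{eq:E}, with marginals $\sigma_i$ and $\nu_i$. For plans with second marginal $\nu_i$, the entropies $H(\gamma|\Leb)$ and $H(\gamma|\Leb\otimes\nu_i)$ differ by the finite constant $H(\nu_i|\Leb)$. So $(\theta_i,\gamma_i)$ minimizes $J_0$ for the data $(z_i,\nu_i)$, that is, $\delta_{\theta_i}\otimes\sigma_i=P(z_i,\nu_i)$. Proposition~\ref{prop:nonexpansive} gives
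\[
|\theta_0-\theta_1|^2+W_2^2(\sigma_0,\sigma_1)\leq|z_0-z_1|^2+W_2^2(\nu_0,\nu_1).
\]
Exchanging the roles of the two marginals, we also have
\[
|\theta_0'-\theta_1'|^2+W_2^2(\nu_0,\nu_1)\leq|z_0'-z_1'|^2+W_2^2(\sigma_0,\sigma_1).
\]
The sum of these inequalities is $|\Theta_0-\Theta_1|^2\leq|\zeta_0-\zeta_1|^2$. Hence the minimizer $\Theta(\zeta)$ is unique and $1$-Lipschitz in $\zeta$.

The last step is classical convex analysis. The function
\[
|\zeta|^2-\Ec_1(\zeta)=\max_\Theta\ 2\Theta\cdot\zeta-|\Theta|^2-\Ec(\Theta)
\]
is convex, and $2\Theta(\zeta)$ is a continuous selection of its subdifferential. It is therefore of class $\Cc^1$, with this gradient. So $\nabla\Ec_1(\zeta)=2(\zeta-\Theta(\zeta))$. This map is monotone because $\Theta$ is $1$-Lipschitz, and $\Ec_1$ is convex.
\end{proof}

\begin{remark}
Unlike Theorem~\ref{thm:BBL}, this proof needs log-concavity along the whole family. We do not know whether $\mathcal S_m^\eta$ satisfies the convexity inequality for arbitrary $0$-triples.
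\end{remark}

\section{Application to shape registration}\label{sec:registration}

Following Borell~\cite{Borell}, we say that a density $\rho$ on $\R^d$ defines a \textit{convex measure} if $\rho^{-1/d}:\R^d\to(0,+\infty]$ is convex. Log-concave densities, and in particular indicator functions of convex bodies, have this property. For $a>0$ and $b\in\R^d$, let $\mu^{a,b}$ be the pushforward of $\mu$ by $y\mapsto ay+b$.

\begin{assumption}\label{a:shapes}
The measures $\rho$ and $\mu$ are finite and compactly supported, and $\rho$ is a convex measure of mass at least $m$. Moreover, either
\begin{enumerate}
\item $\mu$ is a convex measure of mass at least $m$, or
\item $\mu$ is an arbitrary measure of mass exactly $m$.
\end{enumerate}
\end{assumption}

The second case contains the semi-discrete problem. It only needs the generalized geodesics of~\cite{AGS} with a fixed base, and we include it for comparison. The first case, where both active parts are unknown, is the one that needs Theorem~\ref{thm:joint}.

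\subsection{Translations and dilations}

\begin{proposition}\label{prop:registration}
Under Assumption~\ref{a:shapes}, the function $(a,b)\mapsto\T_m(\rho,\mu^{a,b})$ is convex on $(0,\infty)\times\R^d$. So is the sliced cost
\[
(a,b)\mapsto\int_{\mathbb S^{d-1}}\T_m\big(\pi^e_\#\rho,\pi^e_\#\mu^{a,b}\big)^2de,\qquad\pi^e(x)=e\cdot x.
\]
\end{proposition}

\begin{proof}
In the first case, $\mu^{a,b}(y)^{-1/d}=a\,\mu\big(\frac{y-b}a\big)^{-1/d}$. This is the perspective of a convex function, so it is jointly convex in $(a,b,y)$. Theorem~\ref{thm:BBL} applies with $q=-1/d$ and $m_0=m_1=m$.

In the second case, $\T_m(\rho,m\nu)$ is $1$-Lipschitz in $\nu$ for $W_2$, so we may assume that $\mu$ is absolutely continuous. Let $Z\sim\mu/m$. Given $\sigma_0,\sigma_1\leq\rho/m$, let $X_i\sim\sigma_i$ be optimally coupled with $Z$, and hence with $a_iZ+b_i$. Lemma~\ref{lem:density} gives $\sigma_t\leq\rho/m$, and the triangle inequality for $X_t-(a_tZ+b_t)$ gives the convexity.

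Finally, one-dimensional marginals of convex measures are convex~\cite{Borell}, and $\pi^e_\#\mu^{a,b}=(\pi^e_\#\mu)^{a,e\cdot b}$. Each integrand is thus the square of a nonnegative convex function.
\end{proof}

For instance, if $\rho$ and $\mu$ are even, then $b\mapsto\T_m(\rho,\mu^{a,b})$ is even and convex. Aligning the centers is then optimal for every scale and every admissible mass. Rotations are not covered, and neither are surface measures. For convex solids, the proposition shows that only the rotation requires a global search.

\subsection{Global convergence of the alternating scheme}
Put $c(b)=\T_m(\rho,\mu^{1,b})^2$. This is the minimum of $\int|x-y-b|^2d\gamma$ over probability measures with $m\gamma^1\leq\rho$ and $m\gamma^2\leq\mu$. The scheme of~\cite{CG} picks a minimizing plan $\gamma_n$ for $b_n$, and then sets $b_{n+1}=\int(x-y)\,d\gamma_n$.

\begin{proposition}
Under Assumption~\ref{a:shapes}, for every initial point $b_0$, the sequence $(b_n)$ converges to a global minimizer of $c$. For every minimizer $b^*$ and every $n\geq1$,
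\[
c(b_n)-c(b^*)\leq\frac{|b_0-b^*|^2}n.
\]
\end{proposition}

\begin{proof}
The function $c$ is finite, convex and coercive. Using $\gamma_n$ as a competitor gives
\[
c(b)\leq c(b_n)+2(b_n-b_{n+1})\cdot(b-b_n)+|b-b_n|^2
\]
for all $b$. Hence $c(b_{n+1})\leq c(b_n)-|b_{n+1}-b_n|^2$. Since $c$ is convex, the same bound shows that it is differentiable at $b_n$, with gradient $2(b_n-b_{n+1})$. Therefore
\begin{align*}
c(b_{n+1})-c(b^*)&\leq2(b_n-b_{n+1})\cdot(b_n-b^*)-|b_{n+1}-b_n|^2\\
&=|b_n-b^*|^2-|b_{n+1}-b^*|^2.
\end{align*}
Summing over $n$ gives the rate, because $c(b_n)$ is nonincreasing. The sequence is bounded and its cluster points are minimizers. Its distance to each minimizer is nonincreasing, so it converges.
\end{proof}

\subsection{Other costs}
In dimension one, the monotone coupling is optimal for every convex function of $x-y$, and the proof of Theorem~\ref{thm:BBL} applies to all these costs. In higher dimension, convexity of the cost is not enough.

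\begin{example}\label{ex:p}
Let $p\in(1,\infty)$ with $p\neq2$. We construct a log-concave probability density $\rho$ on $\R^2$ and a probability measure $\mu$ with two atoms such that $b\mapsto W_p^p(\rho^{1,b},\mu)$ is not convex. Its $p$-th root is then not convex either.

Take $y_1=(\alpha\delta,1+\delta)$ and $y_2=(0,1)$, with $\alpha,\delta>0$, and put $c_j(x)=|(x,0)-y_j|^p$ for $x\in\R$. As $\delta\to0$, the quotient $(c_1-c_2)/\delta$ converges locally in $\Cc^2$ to $g_0(x)=p(1+x^2)^{p/2-1}(1-\alpha x)$, and
\[
g_0'(x)=-p(1+x^2)^{\frac p2-2}\big[\alpha(p-1)x^2-(p-2)x+\alpha\big].
\]
Fix $\alpha$ so small that the bracket has two simple roots, which is possible as $p\neq2$. Then $g_0$ decreases, increases, and decreases again, to $-\infty$ since $p>1$. Now fix $\delta$ small. For a suitable constant $k$ and a compact interval $I$, the function $g=c_1-c_2-k$ has exactly two zeros $x_*<x_0$ in $I$, both interior. The first is a local minimum, and $g'(x_0)<0$. On $I$, we have $g<0$ exactly to the right of $x_0$.

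Let $r$ be a Gaussian centered at $x_0$, restricted to a slightly smaller interval and normalized. Let $\beta=\int_{x_0}^\infty r$ and $\mu=\beta\delta_{y_1}+(1-\beta)\delta_{y_2}$. Place $r$ on the horizontal axis and translate it by a small $b\in\R$. Up to the constant $k\beta$, the transport cost to $\mu$ is
\[
T(b)=\min\Big\{\int\big[c_2(x+b)+\chi(x)g(x+b)\big]r(x)\,dx:\ 0\leq\chi\leq1,\ \int\chi r=\beta\Big\}.
\]
Dropping the mass constraint gives the lower bound
\[
\underline T(b)=\int c_2(x+b)r(x)\,dx+\int_{x_0-b}^\infty g(x+b)r(x)\,dx,
\]
with equality at $b=0$. For $b<0$, the mass of $(x_0-b,\infty)$ is smaller than $\beta$ by $O(|b|)$. We can complete this set with an interval of length $O(|b|)$ around $x_*-b$, on which $g(x+b)=O(b^2)$. Hence $T(b)=\underline T(b)+O(|b|^3)$ as $b\to0^-$. On the other hand, $\underline T$ is smooth near $0$, and
\[
\underline T''(0)=\int_{-\infty}^{x_0}c_2''\,r+\int_{x_0}^\infty c_1''\,r+g'(x_0)\,r(x_0).
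\]
This is negative if the variance of the Gaussian is small enough. Thus $T(0)-2T(b)+T(2b)<0$ for small $b<0$. The strict inequality persists when $r$ is thickened uniformly over a thin enough strip, which gives the density $\rho$.
\end{example}

\begin{remark}
The same construction shows that the analogue of~\eqref{eq:BBL} fails for some convex cost $f(x-y)$ in the plane, even for translates of log-concave densities. Let $\phi:\R\to[0,1]$ be smooth and close in $L^1(0,1)$ to $\mathbf 1_{(\beta,1)}$. Put
\[
f(x,s)=(1-\phi(s))\,c_1(x)+\phi(s)\,c_2(x)+Ms^2.
\]
Since $c_j''>0$, for $M$ large $f$ is convex on $I\times[-1,2]$, and we extend it to a convex function on $\R^2$. Replace $\mu$ by the uniform measure on $\{0\}\times[-1,0]$. The transport cost is then $T(b)$ plus a constant, up to an error that does not depend on $M$ and can be made uniformly small by the choice of $\phi$. It is therefore not convex in $b$, and this persists after both measures are thickened. These examples do not decide whether Theorem~\ref{thm:BM} itself has an analogue for the distances $W_p$ with $p\neq2$.
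\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:density}}\label{sec:appendix}

Let $\omega$ be the density of $Z$. By Brenier's theorem~\cite{Brenier}, $X_i=\nabla u_i(Z)$, where $u_0$ and $u_1$ are convex and finite on an open convex set of full $\omega$-measure. They are twice differentiable almost everywhere on this set, in the sense of Alexandrov. Since $\sigma_i$ is absolutely continuous, McCann's change of variables theorem~\cite[Section~4]{McCann} gives
\[
\omega(z)=\sigma_i(\nabla u_i(z))\det D^2u_i(z)\qquad\text{for $\omega$-almost every $z$.}
\]
In particular, both Hessians are positive definite on a Borel set $\Sigma$ of full $\omega$-measure. So is the Hessian of $u_t=(1-t)u_0+tu_1$.

The map $\nabla u_t$ is injective on $\Sigma$. Indeed, a convex function with the same gradient at two points is affine on the segment joining them, which a positive definite Hessian excludes. The area formula~\cite[Lemma~5.5.3]{AGS} then shows that $\sigma_t=(\nabla u_t)_\#\omega$ is absolutely continuous, and that $\omega=\sigma_t(\nabla u_t)\det D^2u_t$ holds $\omega$-almost everywhere. Since $\det^{1/d}$ is concave on positive definite matrices, almost surely
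\[
\sigma_t(X_t)^{-\frac1d}=\Big(\frac{\det D^2u_t(Z)}{\omega(Z)}\Big)^{\frac1d}\geq(1-t)\,\sigma_0(X_0)^{-\frac1d}+t\,\sigma_1(X_1)^{-\frac1d}.
\]
This is the first inequality of the lemma. The second is $M^t_{-1/d}\leq M^t_0$. \qed

\end{document}
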